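# THE WORST-CASE LOSS OF POLICY ITERATION UNDER INDEPENDENT SIMULATION ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation-based policy iteration estimates each Q-value separately and acts greedily on the estimates. Its classical error bound involves the largest error over all states, and so says little on large or infinite state spaces. For errors independent across states, we bound the expected loss without reference to the number of states. We then construct Markov decision processes showing that the bound is asymptotically exact for two actions and small i.i.d. errors of any fixed nondegenerate shape with finite variance, as the horizon $H=1/(1-\gamma)$ grows. In this regime, Gaussian errors of standard deviation $\varepsilon$ have worst-case long-run loss $(2+o(1))\varepsilon H^2\sqrt{\ln H}$. For two-action COSIMLA-assisted policy iteration with $n$ paths per estimate and truncation sets of bounded size, the worst-case loss has order $H^3\sqrt{(\ln H)/n}$ when $H$ and then $n$ are large. A switching threshold saves a factor of order $H$.

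## 1 INTRODUCTION

Policy iteration solves a Markov decision process (MDP) by alternating policy evaluation with greedy improvement. When the state space is too large for exact evaluation, the Q-values can be estimated one at a time. Tang, Glynn, and Zheng (2024) do so with COSIMLA (Zheng et al. 2022), which solves a linear system on a truncation set and simulates the paths that leave it. They prove that local policy iteration with exact Q-values contracts at the discount rate $\gamma$. They do not analyze how the simulation errors accumulate over the iterations.

The standard tool for that question is the bound of Bertsekas and Tsitsiklis (1996, Section 6.2). If all Q-estimates are within $\varepsilon$ of the truth, the long-run loss is at most $2\varepsilon H^2$, where $H=1/(1-\gamma)$. Their example, also used by Scherrer and Lesner (2012), shows that adversarial errors can force the factor $H^2$. Simulation errors differ in two ways. They are independent and unbiased, which might make them less harmful. They are also unbounded, so their supremum over an infinite state space can be infinite. Other analyses assume concentrability conditions (Munos 2003; Lazaric et al. 2016) or let the simulation effort grow on a finite state space (Cooper et al. 2003).

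In this work, we prove an upper bound that needs no such conditions, and we construct MDPs that attain it. With two actions and $0<\varepsilon\le H^{-3/2}$, the worst-case long-run expected loss behaves as follows when $H\to\infty$.

| Errors in the Q-estimates | Asymptotic loss |
|---|---|
| i.i.d. uniform on $[-\varepsilon,\varepsilon]$ | $2\varepsilon H^2$ |
| i.i.d. $N(0,\varepsilon^2)$ | $2\varepsilon H^2\sqrt{\ln H}$ |
| independent, mean zero, variance at most $\varepsilon^2$ | $\varepsilon H^{5/2}/\sqrt2$ |

Independence therefore does not improve even the constant in the adversarial bound, and the standard deviation cannot replace the uniform error in it. The reason is that each greedy mistake is frozen into the next policy. A trajectory can inspect about $H$ states, and the MDP can hold it at one where the mistake is unusually large.

The upper bound combines a standard error recursion (Munos 2003) with the reservation-wage argument of McCall (1970). The construction borrows the travelling mistake of Bertsekas and Tsitsiklis. Its new part is a mechanism that sustains this motion under independent errors and collects the rare large ones.

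Section 2 gives the setting, Section 3 the upper bound, and Section 4 the matching construction. Section 5 treats COSIMLA and Section 6 concludes. Proofs are in Appendix A.

## 2 PROBLEM SETTING FOR POLICY ITERATION WITH SIMULATED Q-FUNCTIONS

Let $S$ be finite or countably infinite. Each state $s$ has a set $A(s)$ of at most $K$ actions, where $K\ge2$. Rewards $r(s,a)$ lie in $[0,1]$, transitions follow $P(\cdot|s,a)$, and $\gamma\in(0,1)$. We write $V^\pi$ and $Q^\pi$ for the value function and Q-function of a deterministic stationary policy, and $V^*$ for the optimal value. We often use the identity $1+\gamma H=H$.

Local policy iteration on a set $S_0$ is the special case $A(s)=\{\pi_0(s)\}$ for $s\notin S_0$. In that case $V^*$ is the locally optimal value.

**Algorithm 1: Policy Iteration with Simulated Q-functions.** Given $\pi_0$, repeat for $t=0,1,\dots$:

1. Obtain $\hat Q_t(s,a)=Q^{\pi_t}(s,a)+\xi_t(s,a)$ for every pair $(s,a)$.
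2. Choose $\pi_{t+1}(s)\in\arg\max_{a\in A(s)}\hat Q_t(s,a)$ for every $s$, breaking ties by a fixed ordering.

The *loss* at iteration $t$ is $\ell_t=V^*-V^{\pi_t}$. The *regret* of the greedy step is
$$e_t(s)=\max_aQ^{\pi_t}(s,a)-Q^{\pi_t}(s,\pi_{t+1}(s)).$$
Let $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on all earlier iterations. The following is assumed throughout.

**Assumption 1** Under $\mathbb P_t$, the vectors $\xi_t(s,\cdot)$, $s\in S$, are independent.

The errors have *shape* $\mu$ and *scale* $\varepsilon$ if all the variables $\xi_t(s,a)/\varepsilon$ are i.i.d. with law $\mu$.

**Definition 1** For a given $\gamma$ and class of errors, the *worst-case long-run loss* is
$$\mathcal L=\limsup_{t\to\infty}\ \sup\ \mathbb E\,\ell_t(s).$$
The supremum is over MDPs with $K=2$, initial policies, states $s$, and errors in the class.

## 3 AN UPPER BOUND FOR ARBITRARY STATE SPACES

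**Theorem 1** Suppose that $u\ge0$ satisfies, almost surely for all $t$ and $s$,
$$\mathbb E_t\big[e_t(s)+\gamma H\,(e_t(s)-u)_+\big]\le u. \tag{1}$$
Then $\mathbb E\,\ell_t(s)\le\gamma^tH+uH^2$ for all $t$ and $s$.

**Remark 1** With equality, (1) is the reservation-wage equation of a worker who samples wages and may keep one forever. Here the wages are regrets.

Define the increasing function
$$W(b)=\frac{Hb}{1+\gamma Hb}.$$
It is $H$-Lipschitz, and $W(b)\le\min(1,Hb)$ on $[0,1]$.

**Corollary 2** Suppose that $\mathbb P_t(\xi_t(s,a)-\xi_t(s,a')\ge\varepsilon y)\le p(y)$ for all $t$, $s$, $a\ne a'$ and $y>0$. Put
$$u_\gamma=\sup_{y>0}\,yW(p(y))=\sup_{y>0}\frac{y\,p(y)}{1-\gamma+\gamma p(y)}. \tag{2}$$
Then $\mathbb E\,\ell_t(s)\le\gamma^tH+(K-1)\,\varepsilon u_\gamma H^2$.

## 4 A MATCHING LOWER BOUND

For a shape $\mu$, define $u_\gamma$ by (2) with $p(y)=\mathbb P(X-X'\ge y)$, where $X$ and $X'$ are independent with law $\mu$.

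**Theorem 3** Let $\mu$ have finite, positive variance, and let $\delta\in(0,1/2)$. For all sufficiently large $H$, all $0<\varepsilon\le1/(Hu_\gamma)$ and all $T\ge1$, there are a two-action MDP with $O(H^5\ln(HT/\delta))$ states and an initial policy with the following property. Under errors of shape $\mu$ and scale $\varepsilon$, with probability at least $1-\delta$,
$$\ell_t(s)\ge(1-\delta)\,\varepsilon u_\gamma H^2$$
for every $t\le T$ and every $s$ in a fixed half of the states. Consequently, $\mathcal L\sim\varepsilon u_\gamma H^2$ as $H\to\infty$, uniformly over these $\varepsilon$.

**Corollary 4** Let $H\to\infty$ with $0<\varepsilon\le H^{-3/2}$.

(a) If the support of $\mu$ has diameter $\omega\in(0,\infty)$, then $\mathcal L\sim\omega\varepsilon H^2$.

(b) If $\mu=N(0,1)$, then $\mathcal L\sim2\varepsilon H^2\sqrt{\ln H}$.

(c) For the class of independent mean-zero errors with variances at most $\varepsilon^2$, $\mathcal L\sim\varepsilon H^{5/2}/\sqrt2$.

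**Remark 2** For fixed $H$, the loss persists for a number of iterations exponential in the number of states. The disjoint union over $T$ is a single countable MDP in which $\sup_s\mathbb E\,\ell_t(s)\ge(1-\delta)^2\varepsilon u_\gamma H^2$ for every $t$.

The MDP is a ring. For each $j\in\mathbb Z/k\mathbb Z$ it has a class $E_j$ of $m$ *entry states* and a *pool* $F_j$ of $m$ states. A fraction $\theta$ of each pool consists of *trap states*. Each reward equals $1-\varepsilon\times\text{cost}$, and moving to a class means moving to a uniformly chosen state in it.

| State | Action | Cost | Transition |
|---|---|---|---|
| in $E_j$ | 0 | $0$ | to $E_{j-1}$ |
| in $E_j$ | 1 | $0$ | to $F_j$ |
| in $F_j$ | 0 | $C$ | to $E_j$ with probability $\rho$, otherwise to $F_j$ |
| trap state in $F_j$ | 1 | $C+D$ | to $E_{j-2}$ with probability $\rho$, otherwise stay in place |

At iteration $t$, essentially only $E_t$ enters its pool. The cost-to-go is then high at $E_{t+1}$ and lower at $E_{t-1}$. Through the transitions of probability $\rho$, this difference cancels most of the penalty $D$ in $F_{t+1}$.

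Because $F_{t+1}$ has almost no active traps yet, $E_{t+1}$ switches to entering it. In the same update, large errors activate some of its traps, and their cost replaces what discounting removed. The pattern thus advances by one position. Behind it, the full penalty returns and clears the pools for the next round.

## 5 APPLICATION TO COSIMLA-ASSISTED POLICY ITERATION

Consider the chain that starts from $P(\cdot|s,a)$, follows $\pi_t$, and is killed with probability $1-\gamma$ after each visited state. For a truncation set $B$, the estimator in Section 3.1 of Tang et al. (2024) is
$$\hat Q_t(s,a)=r(s,a)+\gamma\Big(\kappa_1+\frac{\kappa_2}{n}\sum_{i=1}^nR_i\Big).$$
Here $\kappa_1$ is the expected reward collected before the chain leaves $B$ or is killed, and $\kappa_2$ is the probability that it leaves $B$ first. Both are computed exactly. The $R_i$ are i.i.d. total rewards from the exit state until killing. By the Markov property,
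$$\xi_t(s,a)=\frac{\gamma\kappa_2}{n}\sum_{i=1}^n(R_i-\mathbb E_tR_i). \tag{3}$$
We assume that fresh paths are used for each pair and iteration. The set $B$ may depend on the pair and on earlier iterations.

**Theorem 5** Let $\Lambda=\ln(2KH)$. In (a) and (c), assume that $n\ge\Lambda$ and that always $\kappa_2\le\bar\kappa$, where $\bar\kappa\in(0,1]$.

(a) Algorithm 1 with COSIMLA satisfies $\mathbb E\,\ell_t(s)\le\gamma^tH+7\bar\kappa H^3\sqrt{\Lambda/n}$.

(b) For all sufficiently large $H$, all $n\ge n_0(H)$, and all $\bar b,T\ge1$, there are a finite two-action MDP and an initial policy with the following property. For any truncation sets of at most $\bar b$ states, with probability at least $0.99$,
$$\ell_t(s)\ge\tfrac12H^3\sqrt{(\ln H)/n}$$
for every $t\le T$ and every $s$ in a fixed half of the states.

(c) Suppose that a state adopts the greedy action only if its estimate exceeds $\hat Q_t(s,\pi_t(s))$ by more than $\tau=6\bar\kappa H\sqrt{\Lambda/n}$, and otherwise keeps its action. Then $\mathbb E\,\ell_t(s)\le\gamma^tH+13\bar\kappa H^2\sqrt{\Lambda/n}$.

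**Remark 3** The MDP in (b) has more successors per state than a truncation set can hold. On a birth-death chain with a window of radius $b$, one may instead take $\bar\kappa=\gamma^b$ in (a) and (c). Cautious updating is an established remedy for policy degradation (Kakade and Langford 2002). Part (c) shows that a simple form of it suffices on any countable state space.

## 6 CONCLUSION

For two actions and small i.i.d. errors of finite variance, formula (2) gives the worst-case long-run loss of policy iteration up to a factor $1+o(1)$ as $H\to\infty$. For COSIMLA with bounded truncation sets and large $H$ and $n$, the order $H^3\sqrt{(\ln H)/n}$ cannot be improved under greedy updates, while thresholded updates do better. We have not determined the sharp constant for more than two actions, or the worst case when the number of successors is bounded independently of $H$.

## A PROOFS OF THEOREMS

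### A.1 Proof of Theorem 1

**Lemma 6** Let $(a_s,e_s)$, $s\in S$, be independent random pairs with $a_s\in A(s)$, $e_s\ge0$ and $\mathbb E[e_s+\gamma H(e_s-u)_+]\le u$. Given these pairs, let $(X_d)$ start from a fixed state and move according to $P(\cdot|s,a_s)$. Then $\mathbb E\sum_{d\ge0}\gamma^de_{X_d}\le Hu$.

*Proof.* Put $M_d=\max(u,e_{X_0},\dots,e_{X_{d-1}})$. Let $\mathcal F_d$ be generated by $X_0,\dots,X_d$ and the pairs at $X_0,\dots,X_{d-1}$. We claim that
$$\mathbb E[e_{X_d}+\gamma HM_{d+1}\mid\mathcal F_d]\le HM_d.$$
If $X_d$ was visited earlier, then $e_{X_d}\le M_d=M_{d+1}$, and the claim follows. Otherwise the pair at $X_d$ has not influenced the history, so it retains its original law. Since $M_{d+1}\le M_d+(e_{X_d}-u)_+$, the left side is at most $u+\gamma HM_d\le HM_d$.

Multiply by $\gamma^d$, take expectations, and sum. The terms in $M_d$ telescope, and $M_0=u$. □

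Let $V_t=V^{\pi_t}$, and let $P_t$ and $P_*$ be the transition matrices of $\pi_t$ and of a fixed optimal policy. Put $U(s)=Q^{\pi_t}(s,\pi_{t+1}(s))$ and $e'_t=(V_t-U)_+\le e_t$. The identity $U-V_{t+1}=\gamma P_{t+1}(V_t-V_{t+1})$ gives
$$V_t-V_{t+1}=(I-\gamma P_{t+1})^{-1}(V_t-U)\le(I-\gamma P_{t+1})^{-1}e'_t.$$
Comparison with the optimal action gives $V^*-U\le\gamma P_*\ell_t+e_t$. Hence
$$\ell_{t+1}\le\gamma P_*\ell_t+e_t+\gamma P_{t+1}(I-\gamma P_{t+1})^{-1}e'_t. \tag{4}$$

The last two terms sum to at most $(I-\gamma P_{t+1})^{-1}e_t$. Under $\mathbb P_t$, the pairs $(\pi_{t+1}(s),e_t(s))$ are independent, so Lemma 6 bounds the conditional mean of this sum by $Hu$. Since $P_*$ is not random,
$$\sup_s\mathbb E\,\ell_{t+1}(s)\le\gamma\sup_s\mathbb E\,\ell_t(s)+Hu.$$
Iterating from $\ell_0\le H$ proves the theorem. □

### A.2 Proof of Corollary 2

Measure regrets in units of $\varepsilon$, and let $\phi(y)=y+\gamma H(y-u_\gamma)_+$. An action that is worse than a best action by $y>0$ is chosen with some probability $q\le p(y)$. If $y\le u_\gamma$, then $q\phi(y)\le u_\gamma$. If $y>u_\gamma$, then (2) gives
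$$q\phi(y)\le p(y)(Hy-\gamma Hu_\gamma)\le u_\gamma.$$
There are at most $K-1$ such actions. The left side of (1) is nonincreasing in $u$, so (1) holds with $u=(K-1)\varepsilon u_\gamma$. □

### A.3 Analysis of the Ring

**Lemma 7** Fix $\delta\in(0,0.01]$. Let $\sigma,v,x,D>0$, $0\le p_-\le p_+\le1$ and $\theta\in\{1,\frac12,\frac13,\dots\}$ be functions of $H$ such that, as $H\to\infty$,
$$v\le x=o(D),\qquad 4\theta\sigma H\le D=o(Hv),$$
$$(1-o(1))v\le xW(\theta p_-)\le xW(\theta p_+)\le\tfrac32v. \tag{5}$$
For all large $H$ there are $k,C,\rho$ such that, for every $0<\varepsilon\le1/(Hv)$ and every integer $m\ge H^2$ with $\theta m$ an integer, the ring has rewards in $[0,1]$ and an initial policy with the following property.

Write $Z=(\xi_t(s,1)-\xi_t(s,0))/\varepsilon$. Suppose that
$$\mathbb E_t|Z|\le\sigma,\qquad\mathbb P_t(|Z|\ge D/2)\le H^{-2} \tag{6}$$
at every state with two actions, and that
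$$\mathbb P_t(Z\ge x)\ge p_-,\qquad\mathbb P_t(Z\ge0.9x)\le p_+ \tag{7}$$
at every trap state. Then, with probability at least $1-4HT\exp(-2m/H^4)$, every entry state has loss at least $(1-4\delta)\varepsilon vH^2$ at every iteration $t\le T$.

*Proof.* All asymptotic estimates below are uniform in $m$, $\varepsilon$, $t$ and the policy. Their constants may depend on $\delta$.

**Step 1: Parameters.** Set
$$k=\lceil\delta H\rceil,\qquad L=(1-2\delta)H^2v,\qquad\rho=\frac{D-(1-\delta)x}{\gamma^2(1-\gamma^{k-2})L},$$
$$\beta=\gamma(1-\rho),\qquad h=\frac1{1-\beta},\qquad\lambda=\gamma^2\rho h,$$
$$G=(1-\lambda)L-(1-\delta)Hv,\qquad C=\frac{G}{\gamma h}.$$
Since $1-\gamma^{k-2}\to1-e^{-\delta}$, we have $0<\rho H=O(D/(Hv))=o(1)$. Thus $1\le h\le H$, $h\sim H$ and $\lambda=o(1)$. Also $C\sim(1-2\delta)Hv$, so all costs lie in $[0,Hv]$ and all rewards lie in $[0,1]$. Uniformly for $b\in[0,1]$,
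$$w(b):=\frac{hb}{1+\beta hb}=(1+o(1))W(b),\qquad w(b)\le1.$$

**Step 2: Exact evaluation.** Fix a policy. Let $\alpha_j$ and $b_j$ be the fractions of $E_j$ and $F_j$ that use action 1. Let $L_j$ and $f_j$ be the averages of the expected discounted cost over these two classes. Define
$$c_j=h(C+\gamma\rho L_j),\qquad d_j=D-\gamma\rho(L_j-L_{j-2}).$$
A state of $F_j$ has cost-to-go $c_j+hd_j$ if it uses action 1, and $c_j+\beta(f_j-c_j)$ otherwise. Averaging gives $f_j=c_j+hd_jw(b_j)$. With $g_j=\gamma hd_jw(b_j)$, we obtain
$$L_j=(1-\alpha_j)\gamma L_{j-1}+\alpha_j(G+\lambda L_j+g_j). \tag{8}$$

Call the Q-cost of action 1 minus that of action 0 the *excess*. The update selects action 1 if $Z$ is above the excess, and action 0 if $Z$ is below it. Every state in $E_j$ has excess
$$\Delta_j=G+\lambda L_j+g_j-\gamma L_{j-1}.$$
A trap state in $F_j$ has excess
$$\frac{d_j}{1+\beta hb_j}\ \text{ if it uses action 0},\qquad\frac{hd_j}{1+\beta hb_j}\ \text{ if it uses action 1}. \tag{9}$$

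Let $\bar L=\max_jL_j$. Then $|g_j|\le H(D+\rho\bar L)=o(L+\bar L)$. If $\bar L>0$, then (8) at a maximizing index gives $\bar L\le G+\lambda\bar L+g_j$. Therefore, for every policy,
$$\bar L\le(1+o(1))L,\qquad g_j=o(L). \tag{10}$$

**Step 3: The invariant.** Let $\eta=H^{-2}$. A policy is *in position $t$* if the following hold, with class indices taken modulo $k$.

1. $\alpha_t\ge1-2\eta$, and $\alpha_j\le2\eta$ for $j\ne t$.
2. $\theta p_--3\eta\le b_t\le\theta p_++3\eta$, and $b_{t+1}\le2\eta$.
3. $Hb_{t-i}\le\frac23+4^{1-i}H$ for $1\le i\le k-2$.

Let $\pi_0$ use action 1 exactly on $E_0$ and on $\lfloor\theta p_-m\rfloor$ trap states of $F_0$. This policy is in position 0. In Steps 4 to 6, suppose that $\pi_t$ is in position $t$.

**Step 4: Values in position $t$.** Since $\eta L\le v$, equations (8) and (10) give
$$L_j=\gamma L_{j-1}+O(v)\quad(j\ne t), \tag{11}$$
$$(1-\lambda)(L_t-L)=g_t-(1-\delta)Hv+O(v). \tag{12}$$
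Thus $L_t\sim L$, and for $0\le i<k$,
$$L_{t+i}=\gamma^iL_t+O(Hv)\ge(e^{-\delta}-o(1))L. \tag{13}$$
By (13), discounting removes an amount of order $Hv$ at each step of (11), which dominates the $O(v)$ term. Hence $L_t>L_{t+1}>\dots>L_{t+k-1}$, and so
$$d_j\ge D\qquad(j\ne t,\,t+1). \tag{14}$$

For the other two pools, (13) and $\rho H=o(1)$ give
$$d_{t+1}=D-\gamma^2\rho(1-\gamma^{k-2})L_t+o(v)=(1-\delta)x+O(\rho|L_t-L|)+o(v),$$
$$d_t=D-\gamma\rho(1-\gamma^{k-2})L_t+o(v)=d_{t+1}+o(v).$$
The last equality uses $\rho L/H=o(v)$. By (12), $|L_t-L|=O(H|d_t|+Hv)$. It follows that $|d_t-(1-\delta)x|=o(|d_t|+v)$, and therefore
$$d_t\sim d_{t+1}\sim(1-\delta)x. \tag{15}$$

In particular, every $g_j$ is nonnegative. Since $W$ is $H$-Lipschitz and $xH\eta=x/H=o(v)$, condition 2 and (5) give
$$(1-\delta-o(1))Hv\le g_t\le\tfrac32Hv,\qquad g_{t+1}=O(x)=o(Hv).$$
Substitution in (12) yields
$$-o(Hv)\le L_t-L\le(\tfrac12+\delta+o(1))Hv. \tag{16}$$

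**Step 5: Updating the entry states.** For $j\ne t$, equation (11) gives
$$\Delta_j=(1-\lambda)(L-L_j)-(1-\delta)Hv+g_j+O(v).$$
Recall that $L/H=(1-2\delta)Hv$. There are three cases.

- For $j=t+1$, (11) and (16) give $L-L_j\le(1-2\delta+o(1))Hv$. Hence $\Delta_j\le-(\delta-o(1))Hv$.
- For $j\ne t,t+1$, they give $L-L_j\ge L-L_{t+2}\ge(\frac32-5\delta-o(1))Hv$. Hence $\Delta_j\ge(\frac12-4\delta-o(1))Hv$.
- For $j=t$, (12) gives $\Delta_t=L_t-\gamma L_{t-1}+O(v)\ge L_t/H-O(v)\ge Hv/2$.

Because $D=o(Hv)$, all these excesses exceed $D/2$ in absolute value. By (6), each entry state selects the action prescribed by position $t+1$ with probability at least $1-\eta$.

**Step 6: Updating the pools.** By Assumption 1 and Hoeffding's inequality, all $2k$ new fractions lie within $\eta$ of their conditional means, except with probability at most $4k\exp(-2m\eta^2)$. Suppose they do, and denote the new pool fractions by $b'_j$. Step 5 gives condition 1 at position $t+1$.

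In $F_{t+1}$, every trap state currently using action 0 has excess $(1-\delta+o(1))x\in(0.9x,x)$, by (9) and (15). By (7), it selects action 1 with probability in $[p_-,p_+]$. The remaining trap states form at most a fraction $2\eta$ of the pool. Thus $\theta p_--3\eta\le b'_{t+1}\le\theta p_++3\eta$.

Next let $j=t-i$ with $1\le i\le k-2$. By (9) and (14), every trap state in $F_j$ has excess at least $D/(1+Hb_j)$. Markov's inequality gives
$$Hb'_j\le\frac{\theta\sigma H}{D}(1+Hb_j)+H\eta\le\frac12+\frac{Hb_j}{4}\le\frac23+4^{-i}H.$$
This proves condition 3 at position $t+1$, since its requirement on $F_t$ is trivial.

Finally, $Hb_{t+2}\le\frac23+4^{3-k}H\le1$. The excesses in $F_{t+2}$ are therefore at least $D/2$, and (6) gives $b'_{t+2}\le2\eta$. Hence $\pi_{t+1}$ is in position $t+1$.

**Step 7: The loss.** Since $k\le H$, a union bound shows that the invariant holds through iteration $T$ with the stated probability. From an entry state, always using action 0 costs nothing, so the loss there is $\varepsilon$ times the cost-to-go. That cost is either $\gamma L_{j-1}$ or at least $G$. By (13) and $G\sim L$, both are at least $(e^{-\delta}-o(1))L\ge(1-4\delta)H^2v$. □

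### A.4 Proof of Theorem 3

Let $Z=X-X'$ and $\sigma^2=\mathbb EZ^2$. Chebyshev's inequality gives
$$yW(p(y))\le\min(y,\ H\sigma^2/y), \tag{17}$$
so $u_\gamma$ is finite. Also, $W(b)\to1$ for each fixed $b>0$.

Suppose first that $\mu$ has unbounded support. Then $p(y)>0$ for all $y$, so $u_\gamma\to\infty$. Choose $x$ such that $v:=xW(p(x))\ge(1-1/H)u_\gamma$, and set
$$\theta=1,\qquad D=H\sqrt v,\qquad p_-=p(x),\qquad p_+=p(0.9x).$$
By (17), $v\le x\le H\sigma^2/v=o(D)$. By (2), $xW(p_+)\le u_\gamma/0.9\le\frac32v$. Since $v\to\infty$, the other parameter conditions of Lemma 7 hold. Chebyshev's inequality gives (6), and (7) holds by definition.

Suppose next that the support has finite diameter $\omega$. Then $p(y)>0$ for $y<\omega$ and $p(y)=0$ for $y>\omega$, so $u_\gamma\to\omega$. Set
$$v=x=(1-\delta/2)\omega,\quad\theta=1/\lceil\sqrt H\rceil,\quad D=H^{3/4},\quad p_-=p(x),\quad p_+=1.$$
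Here $W(\theta p_-)\to1$, and $|Z|<D/2$ for large $H$. All conditions of Lemma 7 again hold.

In both cases, $(1-\delta/2)u_\gamma\le v\le u_\gamma$ for large $H$. Apply Lemma 7 with $\delta/100$ in place of $\delta$, and let $m$ be the least multiple of $1/\theta$ above $H^4\ln(4HT/\delta)$. The ring has $2km=O(H^5\ln(HT/\delta))$ states, half of which are entry states. This proves the first assertion.

Since $T$ is arbitrary, $\mathcal L\ge(1-\delta)^2\varepsilon u_\gamma H^2$ for large $H$. Corollary 2 gives $\mathcal L\le\varepsilon u_\gamma H^2$. Letting $\delta\to0$ proves the second assertion. □

### A.5 Proof of Corollary 4

Part (a) follows from Theorem 3 and $u_\gamma\to\omega$.

For (b), $p(y)=\mathbb P(N(0,2)\ge y)$. If $y=c\sqrt{\ln H}$ with $0<c<2$, then $Hp(y)\to\infty$, so $W(p(y))\to1$. If $y\ge2\sqrt{\ln H}$, then $yW(p(y))\le Hyp(y)\le He^{-y^2/4}\le1$. Hence $u_\gamma\sim2\sqrt{\ln H}$, and Theorem 3 applies.

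For the upper bound in (c), apply Corollary 2 with $p(y)=\min(1,2/y^2)$. Then
$$yW(p(y))\le\frac{2Hy}{y^2+2\gamma H}\le\sqrt{\frac{H}{2\gamma}}.$$

For the lower bound, let $X=\sqrt{2H}\,(I-\frac1{2H})$, where $I$ is Bernoulli with mean $\frac1{2H}$. This variable has mean zero and variance at most 1. Use independent copies of $\varepsilon X$ as the errors of action 1, and of $-\varepsilon X$ as the errors of action 0. For $x=\gamma\sqrt{2H}$, set
$$p_-=p_+:=\mathbb P(Z\ge x)=\mathbb P(Z\ge0.9x)\sim1/H.$$
Then $v:=xW(p_-)\sim\sqrt{H/2}$. Lemma 7 applies with $\theta=1$, $\sigma=\sqrt2$ and $D=H^{5/4}$, and we conclude as in A.4. □

### A.6 Proof of Theorem 5

The number $N_i$ of states on a simulated path is geometric, with mean $H$ and variance $\gamma H^2$. Since $0\le R_i\le N_i$,
$$\mathbb E_tR_i^j\le\mathbb E[N_i(N_i+1)\cdots(N_i+j-1)]=j!\,H^j. \tag{18}$$

**Parts (a) and (c).** For $|z|H\le\frac12$, the inequality $\ln y\le y-1$ and (18) give
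$$\ln\mathbb E_te^{z(R_i-\mathbb E_tR_i)}\le\sum_{j\ge2}(|z|H)^j\le2z^2H^2.$$
Let $Y=\max_{a,a'}(\xi_t(s,a)-\xi_t(s,a'))$ and $\nu=\sqrt{n\Lambda}/(2\bar\kappa H)$. The assumption $n\ge\Lambda$ allows us to apply this estimate to each term of (3). Independence across actions then gives $\mathbb E_te^{\nu Y}\le K^2e^\Lambda$. Since $\nu\tau=3\Lambda$ and $\Lambda\ge1$,
$$\mathbb E_t(Y-\tau)_+\le\frac{K^2e^{-2\Lambda}}{\nu}=\frac1{4H^2\nu}\le\frac{\tau}{12H^2}. \tag{19}$$

Under greedy updates, $e_t(s)\le Y$. For $u\ge\tau$, the left side of (1) is then at most $\tau+H\,\mathbb E_t(Y-\tau)_+$. Thus (1) holds with $u=7\tau/6$, which proves (a).

Under thresholded updates,
$$e_t(s)\le\tau+Y\le2\tau+(Y-\tau)_+,\qquad e'_t(s)\le(Y-\tau)_+.$$
Inequality (4) holds for any update rule. By (19), Lemma 6 applies to $e'_t$ with $u=\tau/(12H)$. The last two terms of (4) therefore have total mean at most
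$$2\tau+\frac{\tau}{12H^2}+\frac{\tau}{12}\le\frac{13\tau}{6}.$$
Iterating proves (c).

**Part (b).** We apply Lemma 7 with $\delta=0.01$, $\varepsilon=H/\sqrt n$, $m\ge10\bar b$, and
$$v=x=\sqrt{\ln H},\quad D=H\sqrt v,\quad\theta=1,\quad\sigma=2,\quad p_-=H^{-4/5},\quad p_+=1.$$
The parameter conditions hold, and $\varepsilon\le1/(Hv)$ for large $n$. By (3) and (18), $\mathbb E_tZ^2\le4$, which gives (6) for large $H$. It remains to verify the first inequality in (7).

Write $R_i=N_i-\varepsilon C_i$, where the path cost satisfies $0\le C_i\le HvN_i$. Then
$$\frac{\xi_t(s,a)}{\varepsilon}=\gamma\kappa_2\Sigma_a+\zeta_a,\qquad\Sigma_a=\frac1{H\sqrt n}\sum_{i=1}^n(N_i-H),\qquad\mathbb E_t\zeta_a^2\le\frac{2H^4v^2}{n}.$$
The variables $\Sigma_0$ and $\Sigma_1$ are independent. Their law depends only on $n$ and $\gamma$, and it converges to $N(0,\gamma)$ as $n\to\infty$.

Under action 0 at a pool state, each successor has probability at most $1/m$. Hence $\kappa_2\ge1-\bar b/m\ge0.9$ for that action. If $\Sigma_1\ge0$, $\Sigma_0\le-1.2x$ and $|\zeta_0|+|\zeta_1|\le1$, then $Z\ge1.08\gamma x-1\ge x$ for large $H$.

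As $n\to\infty$, the probability of this event converges to
$$\tfrac12\,\mathbb P(N(0,\gamma)\ge1.2x)=H^{-0.72+o(1)},$$
uniformly in $m$, the policy and the truncation sets. For large $H$, this limit exceeds $H^{-4/5}$. Thus (7) holds for $n\ge n_0(H)$. Taking $m\ge H^4\ln(400HT)$ in Lemma 7 proves (b). □
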